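\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\Core}{\mathrm{Core}}

\begin{document}

\title{\bf Stable Cooperative Export with Private Costs\\ under Minimum Quantity Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Small and medium-sized enterprises (SMEs) can meet a minimum quantity commitment (MQC) on exports by forming a consortium. Stable ways to share its profit are known when export costs are public. We study private costs, assuming risk-neutral SMEs and independent costs with finite supports. We prove that some truthful, voluntary and self-financing mechanism is always stable ex ante: before costs are learned, no coalition can do better with such a mechanism of its own. It can be chosen to retain a fraction of the full-information expected profit that depends only on the \emph{quorum} $k$, the least number such that any $k$ SMEs meet the MQC. This fraction is $1/2$ for $k=2$ and $(1-O(1/k))\,ke^{1-k}$ in general, whatever the number of SMEs. For every capacity profile with quorum $k$, no guarantee above $\min\{1/k,\,ke^{1-k}\}$ is possible, even without stability. Hence stability does not lower the worst-case guarantee for $k=2$, and lowers it by at most a factor tending to one as $k$ grows. Under the same assumptions, assignment markets with one private number per trader have stable mechanisms that retain half of the first-best gains from trade.
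\end{abstract}

\section{Introduction}

Export licences for agri-food products often require a minimum quantity commitment (MQC) that a small producer cannot fill alone. Small and medium-sized enterprises (SMEs) can overcome this barrier by pooling their output in a consortium. \citet{GHM} show that the associated cooperative game has a non-empty core. Their basic rule divides the profit among the \emph{essential} SMEs, whose export margins are non-negative. The \emph{complementary} SMEs, which export at a loss to help fill the commitment, are only reimbursed. That paper then looks for stable ways to give them more.

All of these rules need to know each member's cost of preparing for export. In practice that cost is known to the member alone. An essential SME may overstate it to contribute less, and a complementary SME may overstate it to be reimbursed more. With one SME of each kind this is the bilateral trade problem of \citet{MS}, so some profit must in general be lost. Larger consortia face a further difficulty. The most efficient truthful mechanism may tax some members to pay for the incentives of others, and the taxed members may prefer to leave. We ask whether a consortium with private costs can be held together at all, and how much of its profit it can then keep.

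We consider risk-neutral SMEs whose costs are independent and take finitely many values. A mechanism is \emph{feasible} if truthful reporting is an equilibrium, every SME is willing to take part after learning its cost, and no subsidy is needed on average. It is \emph{stable} if, before costs are learned, no coalition can improve on it with a feasible mechanism of its own. Let $\FB$ be the first-best expected profit, which the SMEs would earn with public costs. Let the \emph{quorum} $k$ be the least number such that any $k$ SMEs together meet the MQC, and put
\begin{equation}\label{gamma}
\gamma_2=2,\qquad \gamma_k=k+\int_1^k\frac{e^{x-1}}{x}\,dx\quad(k\ge3).
\end{equation}
Integration by parts gives $\gamma_k=(1+O(1/k))\,e^{k-1}/k$.

Our main result is that \emph{a stable mechanism with expected profit at least $\FB/\gamma_k$ always exists} (Theorem~\ref{main}). Stability is exact. The bound does not depend on the number of SMEs, on how many of them export, or on the cost distributions. Conversely, for every capacity profile with quorum $k$, even unstable mechanisms cannot guarantee a loss factor below $\max\{k,\,e^{k-1}/k\}$ (Theorem~\ref{tight}). The worst-case loss factor is therefore exactly $2$ for $k=2$ and asymptotic to $e^{k-1}/k$ for large $k$, with or without stability. For fixed $k\ge3$ a gap remains between the two bounds.

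The proof gives the compensation of complementary SMEs a new role. With public costs it only redistributes profit. With private costs, withholding it can destroy almost all of the profit (Example~\ref{ex1}). We show that the profit attainable by a stable mechanism can be bounded below by how much the core of an auxiliary public-cost game can pay to designated players (Theorem~\ref{transfer}). This principle is not limited to consortia. In assignment markets it shows that the recently established guarantee of one half of the first best can be met by a stable mechanism (Theorem~\ref{assign}).

Section 2 reviews related work and Section 3 fixes the game-theoretic notation. Section 4 presents the model. Section 5 introduces the auxiliary games, and Section 6 uses them to obtain stable mechanisms. Section 7 contains the profit guarantees and their limits. Section 8 gives examples and Section 9 concludes. The proofs are in the Appendix.

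\section{Literature Review}

Cooperative export games were introduced by \citet{GHM}. The passage from an altruistic core allocation to a compensating one is also studied for distribution chains by \citet{GMP} and for agricultural supply chains by \citet{BGM}. In these papers all data are public. We keep the export technology of \citet{GHM} and make the costs private.

Under private information, \citet{FMV} show that the ex ante incentive compatible core can be empty even with quasi-linear utilities. \citet{Forges} proves that it is non-empty for assignment games. \citet{GKS} give efficient truthful mechanisms in an approximate ex ante core of two-sided markets. These works require participation only before types are learned, so entry fees can finance the incentives. We let each SME withdraw after learning its cost, which in general rules out full efficiency. \citet{Myerson07} proves that an interim core, supported by severance payments, is non-empty in balanced games with independent types. Our existence argument shares his use of virtual utilities, and follows the endogenous weights of \citet{Shapley69}. We add a selection from the core that controls the loss relative to the first best.

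That loss has been studied intensively without coalitions. \citet{MP} show that it can become total when many agents must agree on a project. For bilateral trade, \citet{DMSW} proved the first constant guarantee for arbitrary independent priors, and \citet{LQRW} found the sharp constant $1/2$. It was extended to matching markets by \citet{BLWZ} and \citet{LQW}, and to multidimensional types by \citet{BCWWX}. We use two devices from this line of work. The first is the replacement of a prior by a regular one with the same virtual values \citep[Lemma 4.5]{LQRW}. The second is the random contraction of ranks inside regions on which the first-best choice is fixed \citep{BLWZ}. Our hard instances extend the two-person examples of \citet{BM} and \citet{LQRW}.

These efficiency theorems do not imply ours, because every profit-maximizing feasible mechanism may be unstable (Example~\ref{ex2}). Their arguments weigh all players equally against the budget. Stability calls for a separate weight for each player, and the loss must then be charged to payments that the core can actually make. Our coupling of more than two ranks relies on the complete mixability theorem of \citet{WW} and adapts their construction.

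\section{Preliminaries on Cooperative Games}

Let $N=\{1,\dots,n\}$ with $n\ge2$. For $a\in\R^N$ and $S\subseteq N$ write $a(S)=\sum_{i\in S}a_i$. Let $x^+=\max\{x,0\}$, applied coordinatewise to vectors, and let $\mathbf e_i$ be the $i$th unit vector. A game is a function $v:2^N\to\R$ with $v(\emptyset)=0$, and
\[
\Core(v)=\{y\in\R^N:\ y(N)=v(N),\ y(S)\ge v(S)\text{ for all }S\subseteq N\}.
\]

A \emph{penalty function} is a map $L:2^N\to\R\cup\{+\infty\}$ with $L(\emptyset)=0$. Together with a vector of margins $a\in\R^N$ it defines the game
\[
v_a(S)=\max_{R\subseteq S}\{a(R)-L(R)\}.
\]
A set attaining $v_a(N)$ is \emph{optimal at $a$}. Since $v_a\ge0$, core allocations are non-negative. We call $L$ \emph{balanced} if $\Core(v_a)\ne\emptyset$ for every $a\in\R^N$.

The marginal contribution of $i$ is $M_i(a)=v_a(N)-v_a(N\setminus i)$. Separating the sets that contain $i$ from the others gives
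\begin{equation}\label{tau}
M_i(a)=(a_i-\tau_i(a))^+,\qquad \tau_i(a)=v_a(N\setminus i)-\max_{R\ni i}\{a(R\setminus i)-L(R)\}.
\end{equation}
The threshold $\tau_i(a)$ does not depend on $a_i$, and $a_i\ge\tau_i(a)$ whenever $i$ belongs to an optimal set.

Ties between optimal sets are always broken by a fixed order on sets. The selected set then stays selected when the margins of its members rise, because its value rises at least as much as that of any other set.

\section{Model}

SME $i\in N$ has a capacity $Q_i>0$ below the MQC $\underline m$, and we assume $Q(N)\ge\underline m$. By exporting its capacity it earns the margin $\Delta_i=pQ_i-c_i$, where $p>0$ is the unit revenue and $c_i\ge0$ is its fixed cost. A non-empty set $R$ that exports jointly pays the under-supply penalty
\begin{equation}\label{penalty}
L(R)=r^u\,(\underline m-Q(R))^+,\qquad r^u>0,
\end{equation}
and $L(\emptyset)=0$. The game $v_\Delta$ is the cooperative export game of \citet{GHM}.

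\begin{definition}
The \emph{quorum} $k$ is the least integer such that $Q(R)\ge\underline m$ whenever $|R|\ge k$.\footnote{Thus $2\le k\le n$, and $k=\lceil\underline m/Q_1\rceil$ when capacities are equal. If $Q(N)<\underline m$, Theorem~\ref{main} and its proof remain valid with $k=n$.}
\end{definition}

Capacities, prices and the penalty are public, but only SME $i$ observes its \emph{type} $\Delta_i$. Throughout the paper the types are independent, with commonly known distributions of finite support. The first best is $\FB=\E\,v_\Delta(N)$.

A \emph{mechanism} for a coalition $S$ asks each member to report a type. It then chooses, possibly at random, an exporting set $R\subseteq S$ with finite penalty and payments $t_i$ from the members to the consortium. A negative payment is a compensation. Member $i$ obtains $\Delta_i\mathbf 1_{i\in R}-t_i$ and is risk neutral.\footnote{An SME outside $R$ sells domestically and earns zero. If it may instead export alone, being selected is worth $\min\{\Delta_i,L(\{i\})\}$ to it. Our guarantee can be applied to these truncated margins, and then concerns the gain from cooperation $v_\Delta(N)-\sum_iv_\Delta(\{i\})$.} Under truthful reporting, let $u_i$ be the expected payoff of $i$ and let $d=\E[\sum_{i\in S}t_i-L(R)]$ be the expected budget surplus. The expected profit of the mechanism is
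\[
W=\E[\Delta(R)-L(R)]=d+u(S).
\]

\begin{definition}
A mechanism is \emph{feasible} if it is:
\begin{description}
\item[Truthful:] every type maximizes its expected payoff by reporting truthfully when the others do;
\item[Voluntary:] every type has a non-negative expected payoff;
\item[Self-financing:] $d\ge0$.
\end{description}
A feasible mechanism for $N$ with payoffs $u$ is \emph{stable} if no coalition $S\subseteq N$ has a feasible mechanism with payoffs $u'_i\ge u_i$ for all $i\in S$, strictly for at least one $i$.
\end{definition}

The intended timing is that the rules of the consortium are agreed before the season, and a member may still withdraw once it knows its cost. Taking $S=N$ shows that a stable mechanism is Pareto optimal among feasible ones. When all costs are known, stability says exactly that $u\in\Core(v_\Delta)$.

Our mechanisms have a simple form. A \emph{threshold mechanism} is deterministic, and an SME that exports continues to do so if it raises its report. Each exporter pays the lowest of its possible types with which it would still export, given the other reports. Non-exporters pay nothing. A \emph{rebate mechanism} draws a threshold mechanism from a fixed lottery and also pays each SME a fixed amount $b_i\ge0$. In a rebate mechanism truthful reporting is a dominant strategy and never yields a negative payoff.

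These definitions, and the results of Sections 5 and 6, apply to any penalty function and any real types.

\section{Virtual Export Games}

Payoffs cannot be transferred freely between SMEs, since a charge on one of them may drive its high-cost types away. We therefore attach a weight $\lambda_i\in(0,1]$ to the payoff of SME $i$, while money in the budget has weight one. We write $s_i=1-\lambda_i$.

Fix $i$ and let $\theta^1>\dots>\theta^J$ be its types. Put $q_0=0$, $q_j=\Pr(\Delta_i\ge\theta^j)$, and $V_i(q)=\theta^j$ for $q\in(q_{j-1},q_j]$. Define $\Phi_i(0)=0$ and
\[
\Phi_i(q)=\lambda_i\int_0^qV_i(x)\,dx+s_i\,qV_i(q).
\]
Let $\Psi_i$ be the least concave function on $[0,1]$ with $\Psi_i(q_j)\ge\Phi_i(q_j)$ for $j=0,\dots,J$. Its slope on $[q_{j-1},q_j]$ is the \emph{virtual margin} $\psi_i(\theta^j)$. This is the ironing procedure of \citet{Myerson81}. We write $\psi^\lambda$ for the random vector $(\psi_i(\Delta_i))_{i\in N}$ and define the \emph{virtual game}
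\[
w_\lambda(S)=\E\,v_{\psi^\lambda}(S).
\]

\begin{lemma}\label{virtual}
There is a constant $\kappa>0$, depending only on the type distributions, such that the following hold for every $\lambda\in(0,1]^N$.
\begin{description}
\item[(i)] Every truthful and voluntary mechanism for $S$ satisfies $d+\sum_{i\in S}\lambda_iu_i\le w_\lambda(S)$.
\item[(ii)] For $S=N$, the threshold mechanism that selects an optimal set at $\psi^\lambda$ attains equality.
\item[(iii)] If a lottery over threshold mechanisms for $N$ attains equality and has $u_i>0$, then $\E\,M_i(\psi^\lambda)\ge\kappa$.
\end{description}
\end{lemma}

Parts (i) and (ii) are standard. They say that the virtual game bounds the weighted payoff of every coalition, and that the bound is exact for the grand coalition. Part (iii) will keep the weights away from zero.

\section{Stable Mechanisms}

By Lemma~\ref{virtual}(i), a feasible mechanism is stable if the vector $y=(\lambda_iu_i)_{i\in N}$ lies in $\Core(w_\lambda)$ for some $\lambda$. Its members then receive $\sum_iy_i/\lambda_i$ in total. Different core allocations of the virtual game thus correspond to different real profits, and we want one that favours the players with small weights. Define
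\[
H_\lambda(a)=\max\Big\{\sum_{i\in N}\frac{y_i}{\lambda_i}:\ y\in\Core(v_a)\Big\}.
\]

\begin{lemma}\label{core}
\begin{description}
\item[(i)] The export penalty \eqref{penalty} is balanced.
\item[(ii)] If $L$ is balanced, then for all $a\in\R^N$, $\lambda\in(0,1]^N$ and $i\in N$,
\[
H_\lambda(a)\ \ge\ v_a(N)+\frac{s_i}{\lambda_i}M_i(a)\ \ge\ \frac{M_i(a)}{\lambda_i}.
\]
\end{description}
\end{lemma}

Part (i) is Theorem 2 of \citet{GHM}, stated for arbitrary margins. Part (ii) reflects the fact that the core can pay any single player, essential or not, its whole marginal contribution. We can now state the general principle.

\begin{theorem}\label{transfer}
Let $L$ be a balanced penalty function, and let the types be independent with finite supports. There is a stable rebate mechanism with $d=0$ and
\[
W\ \ge\ \inf_{\lambda\in(0,1]^N}\E\,H_\lambda(\psi^\lambda).
\]
\end{theorem}

Balancedness cannot be dropped: if $\Core(v_a)$ is empty and the types equal $a$ with certainty, no mechanism is stable.

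The budget can also be balanced in every realization, by the device of \citet{AGV}. Let $D=\sum_it_i-L(R)$, and let $\bar D$ be its expectation given the report of SME 1. Add $\bar D-D$ to $t_1$ and subtract $\bar D$ from $t_2$. The payments now sum to $L(R)$. As $\E D=0$, no SME's expected payment changes for any of its reports. The new mechanism is therefore feasible and stable with the same profit, although truthfulness and participation now hold only in expectation over the other types.

\section{Profit Guarantees}

\subsection{Export consortia}

It remains to compare $\E\,H_\lambda(\psi^\lambda)$ with the first best. The quorum enters through two properties of export games with public costs.

\begin{lemma}\label{quorum}
Let $L$ be the export penalty with quorum $k$, let $a\in\R^N$ and let $\lambda\in(0,1]^N$. Then:
\begin{description}
\item[(i)] $k\,v_a(N)+\sum_{i\in N}(s_i/\lambda_i)M_i(a)\le k\,H_\lambda(a)$.
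\item[(ii)] $\sum_{i\in A}\big[\tau_i(a)+M_i(a)+(k-1)a_i\big]\le k\,v_a(N)$ for every $A\subseteq N$ with $|A|>k$.
\end{description}
\end{lemma}

The next inequality is the main technical result. It holds however unequal the weights are.

\begin{proposition}\label{key}
For the export penalty with quorum $k$ and every $\lambda\in(0,1]^N$,
\[
\FB\le\gamma_k\,\E\,H_\lambda(\psi^\lambda).
\]
\end{proposition}

The proof distinguishes two kinds of states. When more than $k$ SMEs should export, all of them are essential, and Lemma~\ref{quorum} limits the loss to a factor $k$. When at most $k$ should export, we pass from virtual to real margins one SME at a time. Each step is charged to the marginal contribution of that SME, which is an amount the core can pay. Theorem~\ref{transfer}, Lemma~\ref{core}(i) and Proposition~\ref{key} together give our main result.

\begin{theorem}\label{main}
Consider an export situation with quorum $k$ and independent costs with finite supports. There is a stable rebate mechanism with $d=0$ and $W\ge\FB/\gamma_k$, where $\gamma_k$ is given by \eqref{gamma}. In particular, if any two SMEs meet the MQC, then $W\ge\FB/2$.
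\end{theorem}

\subsection{Limits of any mechanism}

The dependence on the quorum is unavoidable, whatever the capacities are.

\begin{theorem}\label{tight}
Fix any capacities and MQC with quorum $k$, any $p,r^u>0$, and any $\varepsilon>0$. There are independent non-negative costs with finite supports such that $\FB>0$ and every feasible mechanism, stable or not, satisfies
\[
W\le\big(\min\{1/k,\ ke^{1-k}\}+\varepsilon\big)\FB.
\]
\end{theorem}

Theorem~\ref{main} is thus optimal for $k=2$ and optimal up to a factor $1+O(1/k)$ in general.

\subsection{Exporting through licence holders}

A producer may also reach a foreign market by selling to a firm that holds a licence. Suppose that $N$ is divided into buyers and sellers and that each can trade with at most one partner. Only certain pairs $\{i,j\}$ are admissible, each at a public cost $\ell_{ij}\ge0$. The type $\Delta_i$ is the value of a buyer or minus the cost of a seller. Let $L(R)$ be the least cost of a perfect matching of $R$ by admissible pairs, and $+\infty$ if there is none. Then $v_a$ is the assignment game of \citet{SS}, in which an admissible pair is worth $(a_i+a_j-\ell_{ij})^+$. We call this an \emph{assignment market}.

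\begin{theorem}\label{assign}
Every assignment market with independent types of finite support has a stable rebate mechanism with $d=0$ and $W\ge\FB/2$.
\end{theorem}

The constant is already optimal for one buyer and one seller \citep{LQRW}. For these markets, Theorem~\ref{assign} adds stability to the guarantees of \citet{BLWZ} and \citet{LQW} with no loss in the constant. Those papers also allow arbitrary downward-closed constraints on the matching. Stability is impossible in that generality: two disjoint pairs of known positive worth, of which only one may trade, give an empty core.

\section{Numerical Examples}

The first example shows that stability alone guarantees no positive fraction of the first best, and that altruism is expensive.

\begin{example}\label{ex1}
Let $N=\{1,2\}$, $Q_1=Q_2=1$, $\underline m=2$ and $p=r^u=2^J$ with $J\ge1$. SME 1 is essential, with known margin $2^J$. SME 2 is complementary, with $\Delta_2=X-2^J-1$, where $X\in\{1,2,4,\dots,2^J\}$ and $\Pr(X\ge2^j)=2^{-j}$. Neither earns anything alone. Together they earn $X-1$, so $\FB=J/2$.

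Suppose that a feasible mechanism has $u_2=0$, as the altruistic rule prescribes. Then only the best type of SME 2 can export, since it would otherwise gain by imitating another type. Hence $W\le1-2^{-J}$.

Now let both SMEs export exactly when $X=2^J$, and let SME 1 reimburse the loss of SME 2. This mechanism is stable. Indeed, by the payment bound \eqref{pay} in the Appendix, the payoff of SME 1 in any feasible mechanism is at most an average of the numbers $2^{-j}(2^j-1)$. It reaches $1-2^{-J}$ only if $u_2=0$. The profit of this stable mechanism is below $1$, while Theorem~\ref{main} provides one with profit at least $J/4$.
\end{example}

The second example shows that stability does not follow from maximizing profit.

\begin{example}\label{ex2}
Take four SMEs of capacity $1$, with $\underline m=2$, $p=4$ and $r^u=5$. Let $\Delta_1\in\{4,2\}$ and $\Delta_2\in\{-1,-3\}$, the first value having probability $3/4$ in both cases. Let $\Delta_3,\Delta_4\in\{1,-10\}$, the first value having probability $1/100$. With all weights equal to $5/6$, the virtual margins of SMEs 1 and 2 are $\{4,1\}$ and $\{-1,-4\}$.

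When SMEs 3 and 4 both have low types, the profiles $(4,-3)$ and $(2,-1)$ have virtual profit zero. Given these low types, the expected threshold payments total $27/16$ if the ties are resolved against exporting, and $-3/16$ if they are resolved in favour. The remaining profiles have probability below $0.02$ and total payments between $-3$ and $6$. So some lottery over the two rules has $d=0$, and it maximizes $W$ by Lemma~\ref{virtual}.

Every profit-maximizing feasible mechanism must therefore attain equality in Lemma~\ref{virtual}(i). By the proof of that lemma, the low types of SMEs 3 and 4 then never export, and their high types pay their full margin in expectation. Thus $u_3=u_4=0$. On their own, these two SMEs could export whenever both margins equal $1$ and earn $10^{-4}$ each. No profit-maximizing feasible mechanism is stable.
\end{example}

Table~\ref{tab} compares the two bounds on the worst-case loss factor $\FB/W$.

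\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Quorum $k$ & 2 & 3 & 4 & 5 & 6 & 8 & 10\\
\midrule
Guaranteed with stability (Theorem~\ref{main}) & 2 & 6.0 & 10.5 & 19.1 & 36.9 & 169.3 & 926.1\\
Unavoidable without it (Theorem~\ref{tight}) & 2 & 3 & 5.0 & 10.9 & 24.7 & 137.1 & 810.3\\
\bottomrule
\end{tabular}
\caption{Bounds on the worst-case loss factor, rounded}\label{tab}
\end{table}

\section{Conclusions}

With independent, finitely supported private costs, an export consortium can always be organized so that it is truthful, voluntary, self-financing and stable ex ante. Its worst-case loss is governed by the quorum, and not by the size of its membership. For $k=2$, and asymptotically for large $k$, that worst-case loss is due to private information alone.

Two lessons follow. Complementary SMEs may have to earn a profit for the consortium to use them efficiently. Also, with equal capacities, the worst-case loss grows exponentially in the ratio of the MQC to the capacity of a member. This cost of a high MQC is invisible in a model with public costs.

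Several questions remain. We have not determined the exact worst-case factor for $k\ge3$. Our mechanisms come from a fixed point, and we make no claim about computing them efficiently. Finally, we have not treated coalitions that form after costs are learned and attract only selected types, as in \citet{Myerson07}.

\section*{Appendix - Proofs}

\begin{proof}[Proof of Lemma~\ref{virtual}]
(i) Fix $i\in S$. Let $x^j$ and $T^j$ be the export probability and the expected payment of type $\theta^j$, and set $x^{J+1}=T^{J+1}=0$. Truthfulness gives $\mu_j:=x^j-x^{j+1}\ge0$. We also have $T^j-T^{j+1}\le\theta^j\mu_j$, by truthfulness for $j<J$ and by participation for $j=J$. Hence $T^j\le\sum_{l\ge j}\mu_l\theta^l$, and so
\begin{equation}\label{pay}
\E\,t_i\le\sum_j\mu_jq_j\theta^j.
\end{equation}
Moreover $\E[\Delta_i\mathbf 1_{i\in R}]=\sum_j\mu_j\int_0^{q_j}V_i$. Therefore
\begin{equation}\label{one}
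\lambda_iu_i+\E\,t_i=\lambda_i\E[\Delta_i\mathbf 1_{i\in R}]+s_i\E\,t_i\le\sum_j\mu_j\Phi_i(q_j)\le\sum_j\mu_j\Psi_i(q_j)=\E[\psi_i(\Delta_i)\mathbf 1_{i\in R}].
\end{equation}
Summing over $i\in S$ and subtracting $\E\,L(R)$ gives $d+\sum_{i\in S}\lambda_iu_i\le\E[\psi^\lambda(R)-L(R)]\le w_\lambda(S)$.

(ii) Virtual margins are nondecreasing in the type, so the selection rule defines a threshold mechanism. Here $\mu_j$ is the probability that the threshold of $i$ is $\theta^j$, so \eqref{pay} is an equality. The rule depends on $\Delta_i$ only through $\psi_i(\Delta_i)$. Thus $\mu_j>0$ only if $j=J$ or $\Psi_i$ has a kink at $q_j$, and in both cases $\Psi_i(q_j)=\Phi_i(q_j)$. All inequalities in (i) are therefore equalities.

(iii) The concave function $q\mapsto\int_0^qV_i$ dominates $\Phi_i$ and equals it at $0$ and $q_1$. The same then holds with $\Psi_i$ in place of $\Phi_i$. So $\psi_i(\theta^1)=\theta^1$, and $\psi_i(\theta^j)\le\theta^2$ for $j\ge2$.

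Every mechanism in the support of the lottery attains equality, so it selects an optimal set at $\psi^\lambda$ for every profile of types. If $u_i>0$, one of them lets $i$ export at some profile with a type other than $\theta^1$. At that profile $\tau_i(\psi^\lambda)\le\theta^2$. Changing the type of $i$ to $\theta^1$ gives $M_i(\psi^\lambda)\ge\theta^1-\theta^2$ by \eqref{tau}. Take $\kappa$ to be the least probability of a profile times the least gap between two types of one player. If no player has two types, (iii) is vacuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{core}]
(i) As $0\le v_a(N)\le a^+(N)$, we can write $v_a(N)=\rho\,a^+(N)$ with $\rho\in[0,1]$. Let $R\ne\emptyset$. Adding all players with positive margins to $R$ does not raise the penalty, so
\[
a(R)-L(R)\le v_a(N)-a^+(N\setminus R)\le\rho\,a^+(R).
\]
Hence $\rho\,a^+\in\Core(v_a)$.

(ii) Write $M_i=M_i(a)$ and $a'=a-M_i\mathbf e_i$. By \eqref{tau}, $v_{a'}(N)=v_a(N)-M_i$. Also $v_a(S)\le v_{a'}(S)+M_i\mathbf 1_{i\in S}$ for every $S$. So if $y'\in\Core(v_{a'})$, then $y'+M_i\mathbf e_i\in\Core(v_a)$. Since $y'\ge0$ and all weights are at most one, $H_\lambda(a)\ge v_a(N)-M_i+M_i/\lambda_i$. This is the first inequality. The second follows from $M_i\le v_a(N)$.
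\end{proof}

\begin{proof}[Proof of Theorem~\ref{transfer}]
Each $\Psi_i(q_j)$ is a maximum of finitely many affine functions of $\lambda_i$. Hence $w_\lambda(S)$ and $\E\,M_i(\psi^\lambda)$ are bounded and continuous in $\lambda$. There are finitely many threshold mechanisms. Let $\Xi$ be the simplex of lotteries over them; $u_i(\xi)$ and $d(\xi)$ are linear in $\xi\in\Xi$. Choose $K>0$ bounding all $u_i(\xi)$ and all $w_\lambda(N)$, and choose $\varepsilon\in(0,1)$ with $\kappa/\varepsilon>nK$. Let $\Gamma$ be the infimum in the statement.

To each point $(\lambda,\xi,y)$ of $[\varepsilon,1]^N\times\Xi\times[0,K]^N$ assign all points $(\lambda',\xi',y')$ of the same set such that:
\begin{description}
\item[(a)] $\lambda'$ maximizes $\sum_i\lambda'_i\,(y_i-\lambda_iu_i(\xi))$ over $[\varepsilon,1]^N$;
\item[(b)] $d(\xi')+\sum_i\lambda_iu_i(\xi')=w_\lambda(N)$;
\item[(c)] $y'\in\Core(w_\lambda)$ and $\sum_iy'_i/\lambda_i\ge\max\{\Gamma,\ \max_i\E\,M_i(\psi^\lambda)/\lambda_i\}$.
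\end{description}
Condition (b) can be met by Lemma~\ref{virtual}(ii). To meet (c), choose for each profile a core allocation attaining $H_\lambda(\psi^\lambda)$, take the expectation, and use Lemma~\ref{core}(ii). The correspondence thus has non-empty convex values, and its graph is closed by continuity. Kakutani's theorem gives a fixed point $(\lambda,\xi,y)$.

Put $b_i=y_i-\lambda_iu_i(\xi)$. By (a), $b_i>0$ implies $\lambda_i=1$, and $b_i<0$ implies $\lambda_i=\varepsilon$. In particular $y_i/\lambda_i\le\max\{y_i,u_i(\xi)\}\le K$ for every $i$. Suppose that $b_i<0$ for some $i$. Then $u_i(\xi)>0$, so (b), (c) and Lemma~\ref{virtual}(iii) give
\[
nK\ge\sum_j\frac{y_j}{\lambda_j}\ge\frac{\E\,M_i(\psi^\lambda)}{\varepsilon}\ge\frac{\kappa}{\varepsilon},
\]
which is a contradiction. Hence $b\ge0$.

By (b) and (c), $b(N)=w_\lambda(N)-\sum_i\lambda_iu_i(\xi)=d(\xi)$. The lottery $\xi$ with rebates $b$ is therefore feasible, with zero expected budget surplus. Its payoffs are $u_i=u_i(\xi)+b_i$. Since $\lambda_ib_i=b_i$, we have $\lambda_iu_i=y_i$, and so $W=\sum_iy_i/\lambda_i\ge\Gamma$.

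Finally, let $u'$ be the payoffs of a feasible mechanism for $S$. By Lemma~\ref{virtual}(i),
\[
\sum_{i\in S}\lambda_iu'_i\le w_\lambda(S)\le y(S)=\sum_{i\in S}\lambda_iu_i.
\]
All weights are positive, so $S$ cannot improve on $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{quorum}]
We omit the argument $a$ and write $G=v_a(N)$.

(i) Suppose that more than $k$ players have $a_i\ge0$. They meet the MQC even after one of them leaves. So $G=a^+(N)$, $M_i=a_i^+$ for all $i$, and $a^+\in\Core(v_a)$. Thus $H_\lambda\ge\sum_iM_i/\lambda_i=G+\sum_i(s_i/\lambda_i)M_i$, and we add $(k-1)H_\lambda\ge(k-1)G$.

Otherwise an optimal set has at most $k$ members, since a larger one would gain by dropping a member with negative margin. Only its members can have $M_i>0$. Sum the first inequality of Lemma~\ref{core}(ii) over $k$ players that include them.

(ii) Put $g_i=\tau_i+M_i+(k-1)a_i$. If $|T|=k$ and $i\in T$, then $L(T)=0$, and \eqref{tau} gives $\tau_i+a(T\setminus i)\le v_a(N\setminus i)$. Hence
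\begin{equation}\label{kset}
g(T)=\sum_{i\in T}\big[\tau_i+M_i+a(T\setminus i)\big]\le kG.
\end{equation}
If $G=0$, averaging \eqref{kset} over the $k$-subsets of $A$ gives $g(A)\le0$.

Let $G>0$ and let $B$ be an optimal set, which is non-empty. For $i\in B$ we have $a_i\ge\tau_i$, so $g_i=ka_i$. For $i\notin B$ we have $M_i=0$ and $\tau_i\le G-[a(B)-L(B\cup i)]\le0$. So $a_i\le\tau_i\le0$ and $g_i\le0$. If $|A\cap B|\ge k$, then $g(A)\le k\,a(A\cap B)\le kG$, because $A\cap B$ pays no penalty. Otherwise choose $T$ with $A\cap B\subseteq T\subseteq A$ and $|T|=k$. Then $g(A)\le g(T)\le kG$.
\end{proof}

The proof of Proposition~\ref{key} needs some notation and two lemmas. An \emph{exponential} variable always has mean one. Let $z=(z_i)_{i\in N}$ have independent exponential coordinates, so that each $e^{-z_i}$ is uniform on $(0,1)$. For a measurable set $\Omega\subseteq\R_+^N$ write $\E_\Omega F=\E[\mathbf 1_\Omega(z)F(z)]$. If $F\ge0$, $h\in\R_+^N$ and $\Omega+h\subseteq\Omega$, a change of variables gives
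\begin{equation}\label{shift}
\E_\Omega F(z+h)\le e^{h(N)}\,\E_\Omega F(z).
\end{equation}

Let $f$ be bounded and nondecreasing on $[0,\infty)$, and fix $s\in[0,1)$. Define $\tilde f(x)=\E f(x+sY)$ with $Y$ exponential. This function is bounded and nondecreasing, and for all $\zeta\ge0$,
\begin{equation}\label{identity}
\int_\zeta^\infty f(x)e^{-x}dx=(1-s)\int_\zeta^\infty\tilde f(x)e^{-x}dx+s\,e^{-\zeta}\tilde f(\zeta).
\end{equation}
For $s=0$ this is trivial. For $s>0$, the function $\tilde f(x)=s^{-1}\int_x^\infty f(y)e^{-(y-x)/s}dy$ is Lipschitz and satisfies $f=\tilde f-s\tilde f'$ almost everywhere, so \eqref{identity} follows by integration by parts.

Given $\lambda$, put $f_i(x)=\psi_i(V_i(e^{-x}))$ and define $\tilde f_i$ with $s=s_i$. Write $f(z)=(f_i(z_i))_{i\in N}$ and $\tilde f(z)=(\tilde f_i(z_i))_{i\in N}$. The vector $f(z)$ has the same law as $\psi^\lambda$. The next lemma is the regularization step of \citet{LQRW}, with a separate weight for each player.

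\begin{lemma}\label{smooth}
For every penalty function and every $\lambda\in(0,1]^N$, we have $\FB\le\E\,v_{\tilde f(z)}(N)$.
\end{lemma}

\begin{proof}
On $(q_{j-1},q_j]$ the function $\Phi_i$ is affine, and its right limit at $q_{j-1}$ is at most $\Phi_i(q_{j-1})$. So $\Phi_i\le\Psi_i$ on all of $[0,1]$. With $\tilde V_i(q)=\tilde f_i(-\ln q)$, identity \eqref{identity} reads $\Psi_i(q)=\lambda_i\int_0^q\tilde V_i+s_iq\tilde V_i(q)$. Hence $D(q)=\int_0^q(\tilde V_i-V_i)$ satisfies $\lambda_iD+s_iqD'\ge0$ almost everywhere. It follows that $D\ge0$: directly if $s_i=0$, and otherwise because $q^{\lambda_i/s_i}D(q)$ is nondecreasing and vanishes at $0$. Thus, for every real $\tau$,
\[
\E(\Delta_i-\tau)^+=\max_q\int_0^q(V_i-\tau)\le\max_q\int_0^q(\tilde V_i-\tau)=\E(\tilde f_i(z_i)-\tau)^+.
\]
By \eqref{tau} and independence, replacing $\Delta_i$ by $\tilde f_i(z_i)$ does not lower the expected value of the grand coalition. Do this for each player in turn.
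\end{proof}

Write $I_j=\int_1^je^{x-1}x^{-1}dx$. Consider exponential variables $(Y_i)_{i\in R}$, not necessarily independent, and a linear order $\prec$ on $R$ that may be random and depend on them. Define
\begin{equation}\label{omega}
\omega_i=\E\Big[(e^{s_iY_i}-1)\exp\Big(\sum_{l\prec i}s_lY_l\Big)\Big].
\end{equation}

\begin{lemma}\label{coupling}
Let $|R|=j\ge3$. The variables and the order can be chosen so that $\omega_i\le s_i/\lambda_i+\omega'_i$ for all $i\in R$, where $\omega'_i\ge0$ and $\sum_{i\in R}\lambda_i\omega'_i\le I_j$.
\end{lemma}

\begin{proof}
We use the following theorem of \citet{WW}. If a distribution on $[x_0,x_1]$ has a decreasing density and mean at least $x_0+(x_1-x_0)/j$, then there are $j$ random variables with this distribution whose sum is constant.

\emph{Step 1: construction.} Put $\varepsilon=e^{1-j}$, $\alpha(u)=-\ln(1-(j-1)u)$ and $\beta=(j-1)\alpha(\varepsilon)$. Then $j\varepsilon\le3e^{-2}<1/2$. With $x=(j-1)\varepsilon$ we have $\beta=(j-1)^2\varepsilon\cdot(-\ln(1-x)/x)$, and both factors are largest at $j=3$. So $\beta\le-2\ln(1-2e^{-2})<2/3$.

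Let $P$ be the exponential law conditioned on $[\alpha(\varepsilon),j-1]$, an interval of probability $1-j\varepsilon$. Let $\sigma/j$ be its mean. The part of the exponential law above this interval contributes $j\varepsilon$ to the total mean. The part below it contributes $(j-1)\int_0^\varepsilon\alpha=\varepsilon\bar\beta$, where $0\le\bar\beta\le\beta/2$ by convexity of $\alpha$. Therefore
\[
\sigma=j-\frac{j\varepsilon\bar\beta}{1-j\varepsilon},\qquad\text{and so}\qquad j\ \ge\ \sigma\ \ge\ j-\frac\beta2\ \ge\ j-1+\beta.
\]
The last bound is the mean condition of the theorem, so there are $j$ variables of law $P$ with sum $\sigma$.

Define a random vector $y_1\ge\dots\ge y_j$ as follows. With probability $1-j\varepsilon$ (the \emph{central case}), sort these $j$ variables. With probability $j\varepsilon$ (the \emph{tail case}), take $(-\ln u,\alpha(u),\dots,\alpha(u))$ with $u$ uniform on $(0,\varepsilon)$. Let $\pi:\{1,\dots,j\}\to R$ be an independent uniform bijection. Set $Y_{\pi(l)}=y_l$ and $\pi(j)\prec\dots\prec\pi(1)$. Each $e^{-Y_i}$ has density one on $(0,\varepsilon)$, on $(\varepsilon,1-(j-1)\varepsilon)$ and on $(1-(j-1)\varepsilon,1)$. So each $Y_i$ is exponential.

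\emph{Step 2: the largest coordinate in the tail case.} The function $e^{(j-1)\alpha(u)}$ is convex, equals $1$ at $0$, and equals $e^\beta<2$ at $\varepsilon$. So it is at most $1+u/\varepsilon$ on $[0,\varepsilon]$. The tail case with $\pi(1)=i$ therefore contributes at most $\int_0^\varepsilon(u^{-s_i}-1)(1+u/\varepsilon)\,du$ to $\omega_i$.

Let $\nu=(\varepsilon^{-s_i}-1)/(\varepsilon^{-1}-1)$. By concavity of $x\mapsto x^{s_i}$, we have $u^{-s_i}-1\le\nu(u^{-1}-1)$ for $u\le\varepsilon$, and the reverse inequality for $\varepsilon\le u\le1$. Hence
\[
\int_0^\varepsilon(u^{-s_i}-1)\frac u\varepsilon\,du\le\nu\le\nu(j-2+\varepsilon)=\nu\int_\varepsilon^1(u^{-1}-1)\,du\le\int_\varepsilon^1(u^{-s_i}-1)\,du.
\]
The contribution is thus at most $\int_0^1(u^{-s_i}-1)\,du=s_i/\lambda_i$. Let $\omega'_i$ be the rest of $\omega_i$.

\emph{Step 3: all other terms.} Condition on $y$. Put $\sigma_l=\sum_{h\ge l}y_h$, $\sigma_{j+1}=0$ and $\Lambda_l=\sum_{h\ge l}\lambda_{\pi(h)}y_h$. Position $l$ contributes to $\sum_i\lambda_i\omega_i$ the amount
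\[
\E_\pi\big[\lambda_{\pi(l)}(1-e^{-s_{\pi(l)}y_l})\,e^{\sigma_l-\Lambda_l}\big]\le(e^{\sigma_l}-e^{\sigma_{l+1}})\,\E_\pi\big[\lambda_{\pi(l)}e^{-\Lambda_l}\big].
\]
Let $h>l$, and pair each $\pi$ with the bijection obtained by exchanging $\pi(l)$ and $\pi(h)$. Since $y_l\ge y_h$, the one with the larger weight in position $l$ has the weakly larger $\Lambda_l$. So $\E_\pi[\lambda_{\pi(l)}e^{-\Lambda_l}]\le\E_\pi[\lambda_{\pi(h)}e^{-\Lambda_l}]$. Averaging over $h\ge l$ with weights $y_h/\sigma_l$ gives
\[
\E_\pi\big[\lambda_{\pi(l)}e^{-\Lambda_l}\big]\le\E_\pi\Big[\frac{\Lambda_l}{\sigma_l}e^{-\Lambda_l}\Big]\le\chi(\sigma_l),\qquad\text{where }\chi(x)=\max_{0\le t\le1}te^{-tx}.
\]
As $\chi$ is decreasing, position $l$ contributes at most $\int_{\sigma_{l+1}}^{\sigma_l}e^x\chi(x)\,dx$. Here $e^x\chi(x)$ equals $1$ for $x\le1$ and $e^{x-1}/x$ for $x\ge1$.

In the central case $\sigma_1=\sigma\le j$, so all positions together contribute at most $1+I_j$. In the tail case the positions $l\ge2$ contribute at most $\sigma_2\le\beta<1$. Consequently
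\[
\sum_i\lambda_i\omega'_i\le(1-j\varepsilon)(1+I_j)+j\varepsilon=I_j+1-j\varepsilon I_j.
\]
Finally, $I_j=e^{j-1}/j-1+\int_1^je^{x-1}x^{-2}dx$, and the last integrand is at least $e/4$. Since $j\ge3$, this gives $I_j\ge e^{j-1}/j$, that is, $j\varepsilon I_j\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
Write $G$, $M_i$, $\tau_i$ and $H$ for $v_a(N)$, $M_i(a)$, $\tau_i(a)$ and $H_\lambda(a)$ at $a=f(z)$, regarded as functions of $z$. Let $\Omega_R$ be the set of $z$ for which $R$ is the selected optimal set at $\tilde f(z)$, and abbreviate $\E_{\Omega_R}$ to $\E_R$. These sets partition $\R_+^N$. Also $\Omega_R+h\subseteq\Omega_R$ for every $h\ge0$ supported on $R$, so \eqref{shift} applies to such shifts. By Lemma~\ref{smooth} it suffices to prove that
\begin{equation}\label{goal}
\E_R\Big[\sum_{i\in R}\tilde f_i(z_i)-L(R)\Big]\le\gamma_k\,\E_RH
\end{equation}
for every $R$. This is clear for $R=\emptyset$.

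\emph{Case 1: $1\le|R|\le k$.} Take $(Y_i)_{i\in R}$ and $\prec$ as in \eqref{omega}, independent of $z$, and put $h=\sum_{i\in R}s_iY_i\mathbf e_i$. Then
\[
\sum_{i\in R}\tilde f_i(z_i)-L(R)=\E_Y\Big[\sum_{i\in R}f_i(z_i+h_i)-L(R)\Big]\le\E_Y\,G(z+h).
\]
Fix $Y$ and $\prec$. Put $h^i=\sum_{l\prec i}h_l\mathbf e_l$ and $D_i(z)=M_i(z+h_i\mathbf e_i)-M_i(z)\ge0$. Since $G-M_i$ does not depend on $z_i$, raising the coordinates in the order $\prec$ gives
\[
G(z+h)=G(z)+\sum_{i\in R}D_i(z+h^i).
\]
Applying \eqref{shift} first to $D_i$ and then to $M_i$, we get
\[
\E_RD_i(z+h^i)\le e^{h^i(N)}\,\E_RD_i\le e^{h^i(N)}(e^{h_i}-1)\,\E_RM_i.
\]
After averaging over $Y$ and $\prec$, the left side of \eqref{goal} is at most $\E_R[G+\sum_{i\in R}\omega_iM_i]$. We bound this integrand pointwise.

If $R=\{i\}$, then $\omega_i=s_i/\lambda_i$, and the integrand is at most $H$ by Lemma~\ref{core}(ii).

If $R=\{i,l\}$, take $l\prec i$, $Y_i=-\ln U$ and $Y_l=-\ln(1-U)$ with $U$ uniform on $(0,1)$. Multiplying by $1=(1-u)+u$ inside the following integral shows that
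\begin{equation}\label{beta}
\E\,e^{s_iY_i+s_lY_l}=\int_0^1u^{\lambda_i-1}(1-u)^{\lambda_l-1}du\le\frac1{\lambda_i}+\frac1{\lambda_l}.
\end{equation}
Thus $\omega_l=s_l/\lambda_l$ and $\omega_i\le1/\lambda_i$. By Lemma~\ref{core}(ii), $G+\omega_lM_l\le H$ and $\omega_iM_i\le H$, so the integrand is at most $2H$.

If $|R|\ge3$, use Lemma~\ref{coupling}. Lemma~\ref{quorum}(i) and the bound $M_i\le\lambda_iH$ give
\[
G+\sum_{i\in R}\frac{s_i}{\lambda_i}M_i+\sum_{i\in R}\omega'_iM_i\le kH+I_{|R|}H\le\gamma_kH.
\]

\emph{Case 2: $|R|>k$.} Here $L(R)=L(R\setminus i)=0$ for every $i\in R$. Optimality of $R$ therefore gives $\tilde f_i(z_i)\ge0$ on $\Omega_R$. When the other coordinates are fixed, the values of $z_i$ with $z\in\Omega_R$ form a half-line or the empty set. Apply \eqref{identity} at the endpoint of the half-line, using the continuity of $\tilde f_i$ if $s_i>0$. This yields
\begin{equation}\label{pos}
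\E_Rf_i(z_i)\ge0\qquad(i\in R).
\end{equation}
Next, $f_i(z_i)\le\tau_i+M_i$ by \eqref{tau}, and $\tau_i$ does not depend on $z_i$. So $\tilde f_i(z_i)\le\tau_i(z)+\E_YM_i(z+s_iY\mathbf e_i)$. By \eqref{shift} and $\E\,e^{s_iY}=1/\lambda_i$,
\[
\E_R\tilde f_i(z_i)\le\E_R\big[\tau_i+M_i/\lambda_i\big].
\]
Add $k-1$ times the non-negative quantity in \eqref{pos} to the right side, sum over $i\in R$, and use both parts of Lemma~\ref{quorum}:
\begin{align*}
\E_R\sum_{i\in R}\tilde f_i(z_i)&\le\E_R\Big[\sum_{i\in R}\big(\tau_i+M_i+(k-1)f_i(z_i)\big)+\sum_{i\in R}\frac{s_i}{\lambda_i}M_i\Big]\\
&\le\E_R\Big[kG+\sum_{i\in R}\frac{s_i}{\lambda_i}M_i\Big]\le k\,\E_RH.
\end{align*}
Since $k\le\gamma_k$, this proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The export penalty is balanced by Lemma~\ref{core}(i), so Theorem~\ref{transfer} applies. By Proposition~\ref{key}, the infimum in that theorem is at least $\FB/\gamma_k$.
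\end{proof}

\begin{proof}[Proof of Theorem~\ref{tight}]
By the definition of $k$, some set $T_0$ of $k-1$ SMEs misses the MQC. Take $i_0\notin T_0$ and put $T=T_0\cup\{i_0\}$, so that $L(T)=0$. Choose $\beta>0$ with $(k-1)\beta<L(T_0)$ and $\beta<p\min_iQ_i$. Define $a^0_i=\beta$ on $T_0$, $a^0_{i_0}=-(k-1)\beta$, and $a^0_i=-k\beta$ outside $T$.

We have $a^0(T)=0$. Every other non-empty set $R$ has $a^0(R)-L(R)<0$. If $R\subseteq T_0$, this holds because $L(R)\ge L(T_0)$; otherwise it holds because $a^0(R)\le-\beta$. So in a neighbourhood of $a^0$ we have $v_a(N)=(a(T))^+$ and $a_i\le pQ_i$ for all $i$.

Give all players the same weight $1-s$ with $s\in(0,1)$. Let $f$ be bounded and nondecreasing, and define $\tilde f$ as before. For $i\in T$, let $\Delta_i=a^0_i+\eta\lfloor\tilde f(z_i)\rfloor_\delta$, where $\lfloor\cdot\rfloor_\delta$ rounds down to a multiple of $\delta\in(0,1)$. For $i\notin T$, let $\Delta_i=a^0_i$. Let $\hat a$ be defined in the same way with $f(z_i)$ in place of $\lfloor\tilde f(z_i)\rfloor_\delta$. Choose $\eta>0$ so small that $\Delta$ and $\hat a$ always lie in the neighbourhood above. The costs are then independent and non-negative, with finite supports.

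For $i\in T$ we have $V_i(q)\le a^0_i+\eta\tilde f(-\ln q)$, so \eqref{identity} gives $\Phi_i(q)\le\int_0^q(a^0_i+\eta f(-\ln x))\,dx$. For $i\notin T$ we have $\Phi_i(q)=qa^0_i$. Use these bounds in place of $\Psi_i$ in \eqref{one}. For every feasible mechanism we obtain
\[
(1-s)W\le d+(1-s)u(N)\le\E\,v_{\hat a}(N)=\eta\,\E\Big(\sum_{i\in T}f(z_i)\Big)^+.
\]
As $\delta\to0$, $\FB$ tends to $\eta\,\E(\sum_{i\in T}\tilde f(z_i))^+$. It therefore suffices to bound the infimum over $f$ and $s$ of
\[
\varrho=\frac{\E\big(\sum_{i\in T}f(z_i)\big)^+}{(1-s)\,\E\big(\sum_{i\in T}\tilde f(z_i)\big)^+}.
\]

First take $f(x)=\min\{x,h\}-C/k$ and $s=1-1/k$. As $h\to\infty$, monotone convergence gives $\varrho\to k\,\E(Z-C)^+/\,\E(Z+k-1-C)^+$, where $Z=z(T)$ has a Gamma distribution of shape $k$. As $C\to\infty$ we have $\E(Z-C)^+\sim C^{k-1}e^{-C}/(k-1)!$, so this ratio tends to $ke^{1-k}$.

Next take $f(x)=\mathbf 1_{x\ge h}-(k-1)/k$. The numerator of $\varrho$ is $e^{-kh}$, and $\tilde f(x)=\min\{1,e^{-(h-x)/s}\}-(k-1)/k$. Counting only the events in which exactly one coordinate in $T$ is below $h$, the denominator is at least
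\[
(1-s)\,k\,e^{-(k-1)h}\int_0^he^{-(h-x)/s}e^{-x}dx=ks\,e^{-kh}\big(1-e^{-h(1-s)/s}\big).
\]
Letting $h\to\infty$ and then $s\to1$ shows that the infimum of $\varrho$ is also at most $1/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{assign}]
We use two classical facts about an assignment game $v$. First, its core is non-empty \citep{SS}, and for each side of the market some core allocation gives every player on that side its marginal contribution \citep{Demange,Leonard}. Second, if $i$ and $j$ are on opposite sides, then $v(N)-v(N\setminus i)-v(N\setminus j)+v(N\setminus\{i,j\})\ge0$ \citep{Shapley62}.

Fix $\lambda$, write $v=v_{f(z)}$, and define $M_i$ and $H$ as in the proof of Proposition~\ref{key}. By the first fact, $L$ is balanced and $\sum_{i\in N}M_i/\lambda_i\le2H$.

Select an optimal matching at $\tilde f(z)$, breaking ties by a fixed order on matchings. For an admissible pair $\{i,j\}$, let $\Omega$ be the set of $z$ at which the selected matching contains this pair. It is closed under raising $z_i$ and $z_j$. Put
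\[
A_i=v(N\setminus j)-v(N\setminus\{i,j\}),\qquad A_j=v(N\setminus i)-v(N\setminus\{i,j\}),
\]
and let $B$ be the expression in the second fact. These three functions of $z$ are non-negative. The function $A_i$ does not depend on $z_j$, and $A_j$ does not depend on $z_i$. Moreover $M_i=A_i+B$, $M_j=A_j+B$, and
\[
f_i(z_i)+f_j(z_j)-\ell_{ij}\le v(N)-v(N\setminus\{i,j\})=A_i+A_j+B.
\]
Evaluate this inequality at $z+s_iY_i\mathbf e_i+s_jY_j\mathbf e_j$, with $Y_i,Y_j$ coupled as in \eqref{beta}, and average. By \eqref{shift} and \eqref{beta},
\[
\E_\Omega\big[\tilde f_i(z_i)+\tilde f_j(z_j)-\ell_{ij}\big]\le\E_\Omega\Big[\frac{A_i}{\lambda_i}+\frac{A_j}{\lambda_j}+\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big)B\Big]=\E_\Omega\Big[\frac{M_i}{\lambda_i}+\frac{M_j}{\lambda_j}\Big].
\]
Sum over all admissible pairs. Each player belongs to at most one selected pair, so Lemma~\ref{smooth} gives $\FB\le\E\sum_iM_i/\lambda_i\le2\,\E H$. This holds for every $\lambda$, and Theorem~\ref{transfer} completes the proof.
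\end{proof}

\end{document}
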